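# The Price of Not Seeing the Current Variance in Feel-Good Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-aware algorithms for contextual bandits replace the horizon $T$ in the regret by the total noise variance $\Lambda$. Those built on upper confidence bounds can wait until after acting to learn the variance of a step. The algorithm FGTS-VA (Li and Gu, 2025) needs it beforehand to set the coefficient of its feel-good term, and its authors asked whether this can be avoided. We determine what this look-ahead is worth. Let $R_0=\sqrt{d\Lambda\log|\mathcal F|}$ be the leading term of their bound, where $d$ is the Eluder dimension of the class $\mathcal F$. When the parameters of the posterior are chosen from the past alone, the best possible regret is $\tilde\Theta(T^{1/3}R_0^{2/3})$ for deterministic rules and $\tilde\Theta(T^{1/5}R_0^{4/5})$ for randomized rules, until these rates reach the variance-agnostic one. The lower bounds hold for a linear class with three actions per step, at every temperature, and for every way of weighting samples by their variances. In particular, the regret can be polynomial in $T$ when $\Lambda=1$. We also show that a coefficient calibrated to the current context achieves $\tilde{\mathcal O}(R_0+d)$ without the current variance.

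## 1 Introduction

A contextual bandit should be easier when its rewards are less noisy. Variance-aware algorithms make this precise through regret bounds that depend on $\Lambda=\sum_t\sigma_t^2$ and only logarithmically on $T$. For linear rewards, Zhou and Gu (2022) obtained $\tilde{\mathcal O}(d\sqrt\Lambda+d)$ with an upper confidence bound (UCB) algorithm that receives $\sigma_t$ together with the reward.

Li and Gu (2025) reached the same rate by posterior sampling and extended it to general function classes. Their algorithm, FGTS-VA, is a form of **Feel-Good Thompson sampling (FGTS)** (Zhang, 2022). It tilts the posterior toward functions that promise a high reward in the current step. The strength $\lambda_t$ of the tilt is proportional to $\sigma_t^{-2}$, so the variance must be announced before the action. Removing this requirement is the first open problem in their conclusion. We study the following question:

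> *How much of the guarantee of FGTS-VA survives when the variance of a step is revealed only after the action?*

Our contributions are listed below and compared in Table 1. Throughout, $L$ stands for the logarithm of the class size, up to an additive $\mathcal O(\log T)$, and $R_0=\sqrt{dL\Lambda}$.

1. We prove that **no tuning based on the past preserves the guarantee**. Deterministic tuning incurs regret $\Omega(T^{1/3}R_0^{2/3})$, and randomized tuning incurs $\Omega(T^{1/5}R_0^{4/5})$. The tuning rule may change the coefficient, the temperature and the variance weighting at every step. It may even know the true reward function.
2. We show that **both rates are tight** in $T$, $\Lambda$, $d$ and $L$, up to a logarithmic factor. A constant coefficient attains the first. A coefficient drawn from a truncated Pareto law of index $1/2$ attains the second.
3. We show that **the current context can replace the current variance**. Choosing $\lambda_t$ to move the posterior by a fixed KL-divergence recovers the bound of FGTS-VA, with $\log|\mathcal F|$ replaced by $\log(T^2|\mathcal F|)$. This answers the open problem.

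**Notation.** Logarithms are natural and $[n]=\{1,\dots,n\}$. The symbol $\lesssim$ hides an absolute constant, and a tilde hides logarithmic factors.

**Table 1.** Regret of FGTS when $R_0\ge d$. The two middle rows hold in the range of Theorem 5.1 and are capped at $\sqrt{dLT}$.

| Tuning rule | What $\lambda_t$ uses from step $t$ | Regret |
|---|---|---|
| FGTS-VA (Li and Gu, 2025) | the variance | $\mathcal O(R_0)$ |
| Best deterministic rule (this work) | nothing | $\tilde\Theta(T^{1/3}R_0^{2/3})$ |
| Best randomized rule (this work) | nothing | $\tilde\Theta(T^{1/5}R_0^{4/5})$ |
| Calibrated rule (this work) | the context and action set | $\mathcal O(R_0)$ |

## 2 Related Work

**Variance-aware algorithms.** Weighted regression yields variance-dependent bounds for linear classes (Zhou and Gu, 2022) and general classes (Ye et al., 2025). Neither algorithm uses $\sigma_t$ before acting. Zhao et al. (2023) dispense with the variances altogether in the linear case. Xu et al. (2023) gave a linear Thompson sampling algorithm with regret $\tilde{\mathcal O}(d^{3/2}\sqrt\Lambda+d^{3/2})$.

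**Lower bounds.** Jia et al. (2024) and He and Gu (2025) proved variance-dependent lower bounds for all algorithms. Such bounds cannot exceed the rate that UCB achieves without look-ahead, so our question calls for a lower bound specific to FGTS. The closest results of that kind concern Thompson sampling with no feel-good term (Hamidi and Bayati, 2020; Zhang, 2022). We borrow from Zhang's example the idea of hiding an optimistic truth behind many pessimistic functions. A safe action accompanied by many possibly rewarding ones also appears in Jia et al. (2024).

**Feel-Good Thompson sampling.** Zhang (2022) adds a feel-good term for every past context. The version with a single term for the current step goes back to Dann et al. (2021), and it is the version used by Li and Gu (2025) and here. Li et al. (2026) proved high-probability bounds for both versions at a fixed noise level. At low temperature, the current-step version approaches reward-biased estimation (Kumar and Becker, 1982; Liu et al., 2023). Optimizing the strength of an exponential tilt, as our calibrated rule does, is an idea used by O'Donoghue (2021) in Bayesian reinforcement learning.

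## 3 Preliminaries

### 3.1 Contextual Bandits

Let $T\ge2$, and let $\mathcal F$ be a finite class of $[0,1]$-valued functions that contains the true reward function $f_*$. In step $t$, the environment chooses a context $x_t$, an action set $\mathcal A_t$ and a noise level $\sigma_t\in[0,1]$. It may use its own coins and the history, which consists of all earlier contexts, action sets, noise levels, sampled functions, actions and rewards.

The agent sees $(x_t,\mathcal A_t)$ and plays $a_t\in\mathcal A_t$. It then sees $\sigma_t$ and $r_t=f_*(z_t)+\epsilon_t$, where $z_t=(x_t,a_t)$. With $V_t(f)=\max_{a\in\mathcal A_t}f(x_t,a)$, the regret is
$$\operatorname{Regret}(T)=\sum_{t=1}^T\big[V_t(f_*)-f_*(z_t)\big].$$
We normalize the noise as Li and Gu (2025) do.

**Assumption 3.1.** Conditioned on everything that precedes $r_t$, we have $\mathbb E e^{u\epsilon_t}\le e^{\sigma_t^2u^2/8}$ for all real $u$. Moreover, $\sum_t\sigma_t^2\le\Lambda$ almost surely.

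**Definition 3.2.** For points $z_1,\dots,z_T$ and weights $\eta_1,\dots,\eta_T\in(0,T]$, let
$$E_t(f)=\sum_{s<t}\eta_s(f-f_*)^2(z_s),\qquad D_t^2=\max_{f,g\in\mathcal F}\frac{(f-g)^2(z_t)}{1+\sum_{s<t}\eta_s(f-g)^2(z_s)}.$$
The *generalized Eluder dimension* $\dim(\mathcal F)$ (Agarwal et al., 2023) is the supremum of $\sum_t\min\{1,\eta_tD_t^2\}$ over all points and weights. The *generalized decoupling coefficient* $\mathrm{dc}$ (Li and Gu, 2025) is the least number such that, for all points and weights, all $f_1,\dots,f_T\in\mathcal F$ and all $\gamma>0$,
$$\sum_t(f_t-f_*)(z_t)\le\gamma\sum_t\frac{1+E_t(f_t)}{\eta_t}+\Big(1+\frac1{4\gamma}\Big)\mathrm{dc}.\tag{1}$$

Li and Gu (2025) show that $\mathrm{dc}\le\dim(\mathcal F)$.

### 3.2 Feel-Good Thompson Sampling

An FGTS algorithm has a prior $p_0$ on $\mathcal F$. In step $t$ it draws $f_t$ from
$$p_t(f)\propto p_0(f)\exp\Big(-\sum_{s<t}\eta_{t,s}\,(r_s-f(z_s))^2+\lambda_tV_t(f)\Big)\tag{2}$$
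and plays a maximizer of $f_t(x_t,\cdot)$ over $\mathcal A_t$.

Let $\bar\sigma_t=\max\{\sigma_t,T^{-1/2}\}$. FGTS-VA uses the uniform prior, the weights $\eta_{t,s}=\bar\sigma_s^{-2}$ and the coefficient $\lambda_t\propto\bar\sigma_t^{-2}(\sum_{s\le t}\bar\sigma_s^2)^{1/2}$. Its expected regret is $\mathcal O\big(\sqrt{(1+\Lambda)\,\mathrm{dc}\log|\mathcal F|}+\mathrm{dc}\big)$.

## 4 Feel-Good Thompson Sampling without the Current Variance

The parameters of FGTS-VA depend on step $t$ only through $\sigma_t$. Removing that dependence, while allowing much more freedom elsewhere, gives the following family.

**Definition 4.1 (Blind FGTS).** An FGTS algorithm is *blind* if it fixes $\lambda_t\ge0$ and $(\eta_{t,s})_{s<t}$ before seeing $(x_t,\mathcal A_t,\sigma_t)$, and one of the following holds throughout:

- **(W1)** $\eta_{t,s}=w_t(\sigma_s)$ for some function $w_t:[0,1]\to[0,\infty)$, which may be chosen anew in each step;
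- **(W2)** the weights are arbitrary numbers with $0\le\eta_{t,s}\le\sigma_s^{-2}$.

Its tuning is *deterministic* if the parameters are functions of the history, and *randomized* if they may also depend on private coins.

Condition (W1) covers inverse-variance weights, floored weights and unweighted regression, each at any temperature. Condition (W2) covers the uncertainty-aware weights of Zhou and Gu (2022), as well as any discounting or discarding of inverse-variance-weighted samples.

Our upper bounds use Algorithm 1 with one of three rules for $\lambda_t$. Fix $d\ge\max\{1,\dim(\mathcal F)\}$ and $L\ge\log(T^2|\mathcal F|)$.

> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Receive $(x_t,\mathcal A_t)$ and set $\lambda_t$ by the chosen rule.
> 2. Draw $f_t$ from (2), with the uniform prior and $\eta_{t,s}=\bar\sigma_s^{-2}$.
> 3. Play a maximizer of $f_t(x_t,\cdot)$, then observe $r_t$ and $\sigma_t$.

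**Constant rule.** Set $\lambda_t=L(T/R_0)^{2/3}$.

**Pareto rule.** Let $J=\lceil\frac45\log_2(T/R_0)\rceil$. Independently in each step, set $\lambda_t=8L\,2^j$ with probability $q_j=2^{-j/2}/4$ for $0\le j<J$. With the remaining probability, set $\lambda_t=0$.

**Calibrated rule.** Let $p_t^\lambda$ denote the posterior with coefficient $\lambda$. Take the largest $\lambda_t\in[0,2LT]$ with $\operatorname{KL}(p_t^{\lambda_t}\|p_t^0)\le2L$. This divergence is continuous and nondecreasing in $\lambda$, and it vanishes at zero.

The first two rules are blind. The third looks at $(x_t,\mathcal A_t)$, but it does not need $\sigma_t$, $\Lambda$ or $d$.

## 5 Main Results

**Theorem 5.1 (Lower bounds).** There are absolute constants $c,C>0$ with the following property. Let $d,L,T$ be positive integers with $C\log T\le L\le d$ and $T\ge CdL$. Let $\Lambda\ge d/L$ and $R_0=\sqrt{dL\Lambda}$. There is a linear class $\mathcal F$ in dimension $\mathcal O(d)$, with $\log|\mathcal F|\le2L$ and $\dim(\mathcal F)=\mathcal O(d\log T)$, for which the following holds.

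For every blind FGTS algorithm with $\min_fp_0(f)\ge|\mathcal F|^{-2}$, there is an environment that satisfies Assumption 3.1, offers at most three actions per step, and forces
$$\operatorname{Regret}(T)\ge c\min\big\{T^{1/5}R_0^{4/5},\ \sqrt{dLT}\big\}$$
with probability at least $1/2$. If the tuning is deterministic, $T^{1/5}R_0^{4/5}$ can be replaced by $T^{1/3}R_0^{2/3}$.

**Theorem 5.2 (Matching upper bounds).** Suppose that Assumption 3.1 holds with $\Lambda\ge1$. Let $d$ and $L$ be as in Section 4, and suppose that $R_0\le T$. Then Algorithm 1 satisfies
$$\mathbb E[\operatorname{Regret}(T)]\lesssim\begin{cases}T^{1/3}R_0^{2/3}+d&\text{with the constant rule,}\\ T^{1/5}R_0^{4/5}+d&\text{with the Pareto rule.}\end{cases}$$

The remaining rate $\sqrt{dLT}+d$ is attained by FGTS-VA with every $\sigma_t$ replaced by $1$, which is blind and deterministic. Theorem 5.1 is therefore tight up to a factor $\log T$ on its whole range.

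**Theorem 5.3 (The context suffices).** Under Assumption 3.1, Algorithm 1 with the calibrated rule and $L=\log(T^2|\mathcal F|)$ satisfies
$$\mathbb E[\operatorname{Regret}(T)]\le3\sqrt{(1+\Lambda)\,\mathrm{dc}\cdot L}+\mathrm{dc}+2.$$

Theorem 5.1 is proved in Appendix A, and the other two theorems in Appendix B.

**Remark 5.4.** Take $\Lambda=1$ and $d=L=\lceil C\log T\rceil$. The bounds for FGTS-VA and the calibrated rule are polylogarithmic in $T$, while blind FGTS has regret $\Omega(T^{1/5})$. The gap between the two is exponential.

**Remark 5.5.** The lower bound reaches the variance-agnostic rate $\sqrt{dLT}$ as soon as $\Lambda\ge(dL)^{1/4}T^{3/4}$. For deterministic tuning, $\Lambda\ge\sqrt{dLT}$ is enough. In these ranges, blind FGTS gains nothing in the worst case from observing the variances, even though their average may be polynomially small.

**Remark 5.6.** Under (W1), the hard environment has Gaussian noise that meets the subgaussian condition with equality. Under (W2), it has zero noise, which Assumption 3.1 permits. In the randomized case, the variance sequence is drawn before the interaction starts. In all cases $f_*$ depends only on the prior, so the tuning rule may know it. The theorem does not conflict with the bound of Xu et al. (2023), whose Gaussian samples are not confined to $\mathcal F$.

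## 6 Overview of Proof

### 6.1 One Coefficient for Two Noise Levels

We ignore constants in this section. Let $R$ be the target regret and let $N=TR_0^2/R^2$.

Most steps are *quiet*. They have variance $\Lambda/T$, and their best action beats a safe action by $\Delta=R/T$. The posterior odds of $f_*$ are $e^{-L}$, so exploration requires $\lambda_t\ge M:=L/\Delta$. We call such a step *bold*. An agent that never finds the best quiet action has regret $R$.

The other $N$ steps are *loud* and have variance $\Lambda/N$. They offer a bad action that one function overrates by a constant. Bold steps play this action until that function has accumulated loss $M$, which takes $M\Lambda/N$ plays. With $d$ such functions, bold loud steps can cost $dM\Lambda/N=R$ in total.

Against deterministic tuning, the environment makes the bold steps loud. It needs $N=R$ of them, which gives $R^3=TR_0^2$.

Against randomized tuning, each step is loud with probability $N/T$. We arrange that finding the best quiet action takes $N$ bold steps. By then, $N^2/T$ bold steps have been loud. Setting $N^2/T=R$ gives $R^5=TR_0^4$.

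### 6.2 Main Techniques

**Technique 1: A barrier at every temperature.** Small prior mass does not hide $f_*$ from an algorithm that scales up all its parameters. We therefore begin with forced observations at both noise levels, designed so that a wrong function fits them better than $f_*$ does. For small weights, the prior suppresses $f_*$. For large weights, this overfitting suppresses it in proportion to the weights.

**Technique 2: Decoys that outbid the truth.** We add $d$ functions that are hidden along with $f_*$ but promise slightly more. A coefficient large enough to overcome the barrier selects one of these decoys instead of $f_*$. Each decoy absorbs $L(\Lambda/T)/\Delta^2$ bold steps, for a total of $N$. The decoy actions are orthogonal, so all these plays together leave the likelihood almost flat.

**Technique 3: Guessing the scale.** For the upper bound, suppose that a plausible function underestimates the optimal value by $2^{-j}$. We show that the coefficient $L2^j$ then selects an informative action. Using this coefficient with probability $q_j$ leaves a cost of $R_0/\sqrt{q_j}$ from delayed exploration. It adds a cost of $R_0\sqrt{2^jq_j}$ from excess exploration. The choice $q_j=2^{-j/2}$ balances the two.

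## 7 Conclusion

FGTS-VA must look at the current step to keep its guarantee. Tuning from the past alone costs a factor $(T/R_0)^{1/3}$, and randomization reduces this to $(T/R_0)^{1/5}$ but no further. Looking at either the variance or the context removes the cost. Our lower bounds do not cover cumulative feel-good terms, weights outside (W1) and (W2), or sampling outside the class. We also leave open the second question of Li and Gu (2025), in which the variances are never revealed.

## Appendix A: Proof of Theorem 5.1

In both appendices, write $\delta_s(f)=(f-f_*)(z_s)$ and
$$\ell_t(f)=\sum_{s<t}\eta_{t,s}\big(\delta_s(f)^2-2\epsilon_s\delta_s(f)\big).$$
Then $\ell_t(f_*)=0$, and (2) reads $p_t(f)\propto p_0(f)e^{-\ell_t(f)+\lambda_tV_t(f)}$. We take the constant $C$ sufficiently large.

### A.1 The Function Class

Call the elements $\mathbf k\in\{\pm1\}^{2L}$ *keys*.

**Lemma A.1.** There are unit vectors $\mathbf u_{\mathbf k,i}\in\mathbb R^{250d}$, one for each key $\mathbf k$ and each $i\in\{0,\dots,d\}$, with two properties. Distinct vectors with the same key are orthogonal. Vectors with different keys have inner product at most $1/5$ in absolute value.

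*Proof.* Draw a uniformly random orthonormal system for each key, independently. By the spherical cap bound, a given pair with different keys fails with probability at most $2e^{-250d/50}=2e^{-5d}$. There are at most $4^d(d+1)\le8^d$ vectors, hence fewer than $64^d/2$ pairs. Since $64e^{-5}<1$, some outcome has no failure. ∎

The parameters $\boldsymbol\theta=(\mathbf k,\mathbf u,\mathbf v)\in\mathbb R^{2L}\times\mathbb R^{250d}\times\mathbb R^d$ of our class are of two kinds:

- the *keyed* parameters $(\mathbf k,\mathbf u_{\mathbf k,i},\mathbf 0)$;
- the *traps* $g_j=(\mathbf 0,\mathbf 0,\mathbf e_j)$ for $j\in[d]$.

An action is a pair $(b,\boldsymbol\phi)$ with $\|\boldsymbol\phi\|_2\le1$ whose value $b+\langle\boldsymbol\theta,\boldsymbol\phi\rangle$ lies in $[0,1]$ for every parameter. We identify each parameter with its reward function. Appending a constant coordinate makes the class linear.

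We have $|\mathcal F|\le3d\cdot4^L\le e^{2L}$, because $d\le T$ and $L\ge C\log T$. The squared diameter of the parameter set is at most $16L$. Hence
$$D_t^2\le\boldsymbol\phi_t^\top\Big(\frac{\mathbf I}{16L}+\sum_{s<t}\eta_s\boldsymbol\phi_s\boldsymbol\phi_s^\top\Big)^{-1}\boldsymbol\phi_t,$$
and the elliptical potential lemma (Abbasi-Yadkori et al., 2011) gives $\dim(\mathcal F)=\mathcal O(d\log T)$.

Let $\mathbf k^*$ be a key of least total prior mass, and let $\mathcal K$ be the set of functions with this key. Label them $h_0,\dots,h_d$ so that $h_0$ has the least prior mass, and call their vectors $\mathbf u_0,\dots,\mathbf u_d$. The true function is $f_*=h_0$.

### A.2 The Environment

**Parameters.** Let $R=T^{1/3}R_0^{2/3}$ in the deterministic case and $R=T^{1/5}R_0^{4/5}$ in the randomized case. If $R>\sqrt{dLT}$, decrease $\Lambda$ until equality holds. This preserves $R_0\ge d$, because $R_0=d$ would give $R\le\sqrt{dT}$. It now suffices to force regret $\Omega(R)$.

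Let $N=TR_0^2/R^2$. Then $N=R$ in the deterministic case and $N=\sqrt{TR}$ in the randomized case. For $C\ge10^4$ we have $R\le T/100$, so
$$L\le d\le R_0\le R\le N\le T/10.$$
Set
$$\Delta=\frac{R}{10^5\,T},\qquad M=\frac{L}{100\Delta}=\frac{1000LT}{R},\qquad\nu_0^2=\frac{\Lambda}{2T},\qquad\nu_1^2=\frac{R^2}{8dLT},$$
and let $m_0=\lceil N/d\rceil$ and $m_1=\lceil R/d\rceil$. Both $\nu_0$ and $\nu_1$ are at most $1$, because $R_0\le R\le\sqrt{dLT}$.

**Noise.** Under (W1), the noise is $\epsilon_t\sim\mathcal N(0,\sigma_t^2/4)$, and we define
$$\tau_t=\max\{1,\ \nu_0^2w_t(\nu_0),\ \nu_1^2w_t(\nu_1)\}.$$
Under (W2), the noise is zero and $\tau_t=1$. A step $t>2L$ is *bold* if $\lambda_t>\tau_tM$. Since the algorithm is blind, this is decided before it sees anything about step $t$.

**Forced steps.** Step $t\le2L$ offers a single action, with value $\frac12+\sigma_tk_t/20$, where $k_t$ is coordinate $t$ of $\mathbf k$. The noise level is $\nu_0$ on $I_0=[L]$ and $\nu_1$ on $I_1=[2L]\setminus[L]$.

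**Later steps.** Each later step is quiet or loud. Both kinds offer the *safe action*, which has value $\frac12$ under every function. The other actions have the following values:
$$\mathsf a_0:\ \tfrac12+\Delta\big(\langle\mathbf u,\mathbf u_0\rangle-\tfrac12\big),\qquad\mathsf a_i:\ \tfrac12+\Delta\big(\langle\mathbf u,\mathbf u_i\rangle-\tfrac14\big),\qquad\mathsf b_j:\ \tfrac14+\tfrac12v_j,$$
where $i,j\in[d]$. We call $\mathsf a_1,\dots,\mathsf a_d$ *decoys*. Each of $\mathsf a_0,\dots,\mathsf a_d$ is withdrawn permanently after $m_0$ plays, and each $\mathsf b_j$ after $m_1$ plays.

- A *quiet* step has $\sigma_t=\nu_0$. It offers $\mathsf a_0$, unless withdrawn, and the first remaining decoy, if any.
- A *loud* step has $\sigma_t=\nu_1$. It offers the first remaining $\mathsf b_j$, if any.

In the deterministic case, the environment *marks* exactly the bold steps, which it can identify from the history. In the randomized case, it marks each step $t>2L$ independently with probability $N/T$. The first $\lfloor3N\rfloor$ marked steps are loud, and all other steps $t>2L$ are quiet. The total variance is at most
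$$T\nu_0^2+(L+3N)\nu_1^2\le\frac\Lambda2+\frac{NR^2}{2dLT}=\Lambda.$$

### A.3 Bounds on the Losses

For a set $S$ of steps, let
$$X_S(f)=\sum_{s\in S}\sigma_s^{-2}\big(\delta_s(f)^2-2\epsilon_s\delta_s(f)\big).$$
Let $Q_t$ and $U_t$ be the sets of quiet and loud steps before $t$.

Each $S\in\{I_0,I_1,Q_t,U_t\}$ has a single noise level $\nu$. Under (W1), its contribution to $\ell_t(f)$ equals $\nu^2w_t(\nu)X_S(f)$. Under (W2), every summand is nonnegative, so the contribution lies in $[0,X_S(f)]$. In both cases,
$$\text{the contribution of }S\text{ to }\ell_t(f)\text{ is at most }\tau_t|X_S(f)|\text{ in absolute value.}\tag{3}$$
The loud steps contribute zero for every keyed function. The forced steps contribute zero for every $f\in\mathcal K$.

**Lemma A.2.** With probability $1-\mathcal O(1/L)$, the following hold for all $f\in\mathcal F$ and all $t$:

- (a) $|X_{I_0}(f)|+|X_{I_1}(f)|\le L/4$;
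- (b) $|X_{Q_t}(f)|\le L/800$;
- (c) $|X_{U_t}(f)|\le M/100$.

Under (W1), we also have on the same event:

- (d) there is a key $\mathbf k'\ne\mathbf k^*$ whose functions all satisfy $X_{I_0}\le-L/50$ and $X_{I_1}\le-L/50$.

*Proof.* Consider (W1), and let $\xi_t=2k^*_t\epsilon_t/\sigma_t$ for $t\le2L$. These variables are independent standard Gaussians. Forced step $t$ contributes
$$0\ \text{ if }k_t=k_t^*,\qquad Y_t:=\frac1{100}+\frac{\xi_t}{10}\ \text{ if }k_t=-k_t^*,\qquad\frac1{400}+\frac{\xi_t}{20}\ \text{ if }k_t=0.$$
The left side of (a) is therefore at most $\sum_{t\le2L}(\frac1{100}+\frac{|\xi_t|}{10})$, whose mean is at most $0.18L$.

Let $\mathbf k'$ differ from $\mathbf k^*$ exactly where $Y_t<0$. For its functions, $X_{I_0}$ and $X_{I_1}$ are each a sum of $L$ independent copies of $\min\{Y_t,0\}$. Each copy has mean at most $\frac1{100}-\frac1{10\sqrt{2\pi}}<-0.029$. Chebyshev's inequality gives (a) and (d). Under (W2), (a) holds surely because the noise is zero.

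For (b) and (c), suppose that $\sum\delta_s(f)^2/\sigma_s^2\le W$ holds surely over the steps in question. The martingale $\sum2\epsilon_s\delta_s(f)/\sigma_s^2$ has subgaussian increments with total variance proxy at most $W$. By Ville's inequality, its absolute value ever exceeds $\sqrt{6WL}$ with probability at most $2e^{-3L}$. A union bound over $\mathcal F$ gives $|X|\le W+\sqrt{6WL}$ for all $f$ and $t$, with probability at least $1-2e^{-L}$.

For the quiet steps, Bessel's inequality gives $\sum_{i=0}^d\langle\mathbf u-\mathbf u_0,\mathbf u_i\rangle^2\le4$. Since $m_0\le2N/d$, we may take
$$W=\frac{4m_0\Delta^2}{\nu_0^2}\le16\cdot10^{-10}\,\frac{NR^2}{dT\Lambda}=16\cdot10^{-10}L,$$
which proves (b).

For the loud steps, each function disagrees with $f_*$ on at most one $\mathsf b_j$, and then by $1/2$. Since $m_1\le2R/d$, we may take $W=m_1/(4\nu_1^2)\le4LT/R$. Then $W+\sqrt{6WL}\le9LT/R\le M/100$, which proves (c). ∎

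### A.4 Behavior of the Posterior

**Lemma A.3.** Suppose that the bounds of Lemma A.2 hold at step $t>2L$. Each of the following statements holds with probability at least $1-e^{-L/800}$ over the draw of $f_t$.

1. If the step is quiet and not bold, the safe action is played.
2. If the step is quiet and bold and offers a decoy, then $\mathsf a_0$ is not played.
3. If the step is loud and bold and offers $\mathsf b_j$, then $\mathsf b_j$ is played.

*Proof.* Write $\tau=\tau_t$ and $\mu(f)=p_0(f)e^{-\ell_t(f)}$. By Lemma A.1, $h_i$ is the only function that values $\mathsf a_i$ at $\frac12$ or more. That value is $\frac12+\frac\Delta2$ for $i=0$ and $\frac12+\frac{3\Delta}4$ for $i\ge1$.

*Statement 1.* By (3) and (b), we have $\mu(\mathcal K)\le p_0(\mathcal K)e^{\tau L/800}$. We claim that
$$\mu(\mathcal F\setminus\mathcal K)\ge p_0(\mathcal K)\,e^{\tau L/50-\tau L/800}.\tag{4}$$

Suppose first that $\tau=1$. By (a) and (b), every keyed function has $\ell_t\le L/4+L/800$. There are $4^L-1\ge e^L$ other keys, each of prior mass at least $p_0(\mathcal K)$. This gives (4).

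Suppose next that $\tau>1$. Then we are under (W1), and $\nu_0^2w_t(\nu_0)+\nu_1^2w_t(\nu_1)\ge\tau$. By (b) and (d), the functions with key $\mathbf k'$ have $\ell_t\le-\tau L/50+\tau L/800$. Their prior mass is at least $p_0(\mathcal K)$, which again gives (4).

In a quiet step, $V_t$ takes values in $[\frac12,\frac12+\Delta]$. Since $\lambda_t\Delta\le\tau L/100$,
$$p_t(\mathcal K)\le e^{\lambda_t\Delta}\frac{\mu(\mathcal K)}{\mu(\mathcal F\setminus\mathcal K)}\le\exp\Big(\tau L\Big(\frac1{100}+\frac1{400}-\frac1{50}\Big)\Big)\le e^{-L/800}.$$
Every function outside $\mathcal K$ selects the safe action.

*Statement 2.* Let $\mathsf a_i$ be the decoy on offer. Only $f_*$ can select $\mathsf a_0$. We have $p_0(f_*)\le p_0(h_i)$, $\ell_t(h_i)\le\tau L/800$ and $V_t(h_i)-V_t(f_*)\ge\Delta/4$. Since $\lambda_t\Delta>\tau L/100$,
$$p_t(f_*)\le\frac{p_t(f_*)}{p_t(h_i)}\le e^{\tau L/800-\lambda_t\Delta/4}\le e^{-L/800}.$$

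*Statement 3.* We have $L\le M/1000$. By (3) and (a)–(c), every function satisfies $|\ell_t|\le\tau M/50$. The trap $g_j$ has $V_t=\frac34$, and every other function has $V_t=\frac12$. Since $p_0(g_j)\ge e^{-4L}$,
$$1-p_t(g_j)\le\exp\Big(4L+\frac{\tau M}{25}-\frac{\tau M}4\Big)\le e^{-L}.$$
The trap $g_j$ selects $\mathsf b_j$. ∎

### A.5 Completing the Proof

Let $\mathcal S$ be the event that the bounds of Lemma A.2 hold and that no statement of Lemma A.3 ever fails. The bounds needed at step $t$ are determined before $f_t$ is drawn, so
$$\mathbb P(\mathcal S^c)\le\mathcal O(1/L)+Te^{-L/800}\le1/4.$$
On $\mathcal S$, two implications hold.

**(I) If fewer than $N$ quiet steps are bold, the regret is at least $T\Delta/4$.** Decoys are played only in bold quiet steps, and withdrawing all of them takes $dm_0\ge N$ plays. Every quiet step therefore offers a decoy. Hence $\mathsf a_0$ is never played and remains on offer. There are at least $T-2L-3N\ge T/2$ quiet steps, and each costs at least $\Delta/2$.

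**(II) If at least $R/2$ loud steps are bold, the regret is at least $R/8$.** Each bold loud step plays some $\mathsf b_j$ unless all of them have been withdrawn, which takes $dm_1\ge R$ plays. In either case there are at least $R/2$ such plays, and each costs $1/4$.

Both bounds are $\Omega(R)$, so it remains to show that one of the two hypotheses holds.

*Deterministic tuning.* If at least $R/2$ steps are bold, the first $\lceil R/2\rceil\le\lfloor3N\rfloor$ of them are loud, and (II) applies. Otherwise all bold steps are loud, and (I) applies.

*Randomized tuning.* The mark of step $t$ is independent of the past and of whether step $t$ is bold. Append fictitious bold steps with fresh marks after time $T$. The number of marks among the first $\lceil N\rceil$ bold steps is then binomial, with mean at least $N^2/T=R$. By Chebyshev's inequality, it is below $R/2$ with probability at most $4/R$. Similarly, more than $3N$ of the real steps are marked with probability at most $1/(4N)$.

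With probability at least $1/2$, the event $\mathcal S$ holds and neither exception occurs. In that case every marked real step is loud. If at least $N$ real steps are bold, (II) applies. Otherwise (I) applies. ∎

## Appendix B: Proofs of Theorems 5.2 and 5.3

We use Definition 3.2 with the played points and $\eta_s=\bar\sigma_s^{-2}$. Note that $\sum_t\bar\sigma_t^2\le\Lambda+1$. Let
$$\operatorname{FG}_t(f)=V_t(f)-V_t(f_*),\qquad b_t=(f_t-f_*)(z_t).$$
As in Zhang (2022), the regret of step $t$ equals $b_t-\operatorname{FG}_t(f_t)$. In particular, $\operatorname{FG}_t(f_t)\le b_t\le1$.

### B.1 Auxiliary Lemmas

**Lemma B.1.** With probability at least $1-T^{-2}$, all $t$ and $f$ satisfy $\ell_t(f)\ge E_t(f)/2-L$.

*Proof.* By Assumption 3.1, the conditional expectation of $e^{2\eta_s\epsilon_s\delta_s(f)}$ is at most $e^{\eta_s\delta_s(f)^2/2}$. Hence $\exp(E_t(f)/2-\ell_t(f))$ is a supermartingale that starts at $1$. Apply Ville's inequality and a union bound, using $|\mathcal F|e^{-L}\le T^{-2}$. ∎

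**Lemma B.2.** For any $h\ge0$ and $y_1,\dots,y_T\ge0$,
$$\sum_t\min\{h,\,y_tD_t\}\le hd+\Big(d\sum_ty_t^2\bar\sigma_t^2\Big)^{1/2}.$$

*Proof.* At most $d$ steps have $D_t>\bar\sigma_t$. Over the other steps, $\sum_tD_t^2/\bar\sigma_t^2\le d$, and the Cauchy–Schwarz inequality applies. ∎

### B.2 Proof of Theorem 5.2

Comparison with $f_*$ gives $p_t(f)\le e^{-\ell_t(f)+\lambda_t\operatorname{FG}_t(f)}$. Thus $\ell_t(f_t)-\lambda_t\operatorname{FG}_t(f_t)>L$ has probability at most $T^{-2}$ in each step. Combined with Lemma B.1, this gives an event $\mathcal E$ of probability at least $1-2/T$ on which
$$E_t(f_t)\le4L+2\lambda_t\operatorname{FG}_t(f_t)\qquad\text{for all }t.\tag{5}$$
The complement of $\mathcal E$ adds at most $2$ to the expected regret.

On $\mathcal E$, the definition of $D_t$ gives $b_t\le\min\{1,D_t\sqrt{5L+2\lambda_t}\}$. Under both rules, $\lambda_t$ is independent of $\bar\sigma_t$ and has a fixed mean $\bar\lambda$. Lemma B.2 and Jensen's inequality yield
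$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_tb_t\Big]\le d+\sqrt{2d\Lambda(5L+2\bar\lambda)}.\tag{6}$$

**Constant rule.** By (5), $-\operatorname{FG}_t(f_t)\le2L/\bar\lambda$. With $\bar\lambda=L(T/R_0)^{2/3}\ge L$, both $2LT/\bar\lambda$ and the square root in (6) are $\mathcal O(T^{1/3}R_0^{2/3})$.

**Pareto rule.** Define
$$P_t=\max\{-\operatorname{FG}_t(f):E_t(f)\le4L\}\in[0,1].$$
This quantity is independent of $\lambda_t$. On $\mathcal E$ we have $-\operatorname{FG}_t(f_t)\le P_t$. Indeed, this is clear if $\operatorname{FG}_t(f_t)>0$, and otherwise (5) gives $E_t(f_t)\le4L$.

Fix $0\le j<J$ and let $h=2^{-j}$. We claim that, on $\mathcal E$,
$$P_t>h/2\ \text{ and }\ \lambda_t=8L/h\quad\Longrightarrow\quad h\le22\sqrt L\,D_t.\tag{7}$$
Let $g$ attain $P_t$, so that $g(z_t)\le V_t(f_*)-h/2$. By (5), $f_t(z_t)\ge V_t(f_*)-h/4$. Hence $(f_t-g)(z_t)\ge h/4$, and one of two cases occurs.

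- If $(f_*-g)(z_t)\ge h/8$, then $h^2/64\le5LD_t^2$.
- If $b_t\ge h/8$, then (5) gives $b_t^2\le(5L+16Lb_t/h)D_t^2\le56Lb_tD_t^2/h$. Thus $h^2\le8hb_t\le448LD_t^2$.

This proves (7). Apply Lemma B.2 with $y_t=22\sqrt L\,\mathbf 1\{\lambda_t=8L/h\}$. On $\mathcal E$, we obtain
$$h\sum_t\mathbf 1\{P_t>h/2\}\,\mathbf 1\{\lambda_t=8L/h\}\le hd+22\Big(dL\sum_t\mathbf 1\{\lambda_t=8L/h\}\,\bar\sigma_t^2\Big)^{1/2}.$$
Off $\mathcal E$, the left side is at most $hT$. Taking expectations and using the independence of $\lambda_t$ from $(P_t,\bar\sigma_t)$ gives
$$q_j\,\mathbb E\sum_tP_t\,\mathbf 1\{h/2<P_t\le h\}\le h(d+2)+22\sqrt{2q_j}\,R_0.$$
Divide by $q_j=2^{-j/2}/4$ and sum the geometric series over $j<J$. The steps with $P_t\le2^{-J}$ add at most $T2^{-J}$, so
$$\mathbb E\sum_tP_t\lesssim d+2^{J/4}R_0+T2^{-J}.$$
Since $\bar\lambda\lesssim L2^{J/2}$, the right side of (6) is $\mathcal O(d+2^{J/4}R_0)$. Finally, $2^J$ is within a factor $2$ of $(T/R_0)^{4/5}$. Both $2^{J/4}R_0$ and $T2^{-J}$ are therefore $\mathcal O(T^{1/5}R_0^{4/5})$. ∎

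### B.3 Proof of Theorem 5.3

Let $\mathcal E_t$ be the event that the inequality of Lemma B.1 holds for all $f$ at time $t$. It is determined before step $t$. Write $p_t=p_t^{\lambda_t}$.

On $\mathcal E_t$ we have $1/p_t^0(f_*)=\sum_fe^{-\ell_t(f)}\le|\mathcal F|e^L\le e^{2L}$. The Gibbs variational identity then gives
$$\lambda_t\,\mathbb E_{p_t}[\operatorname{FG}_t]-\operatorname{KL}(p_t\|p_t^0)=\log\mathbb E_{p_t^0}\big[e^{\lambda_t\operatorname{FG}_t}\big]\ge\log p_t^0(f_*)\ge-2L.$$
By the definition of the rule, either the divergence equals $2L$ or $\lambda_t=2LT$. In both cases $\lambda_t>0$ and
$$\mathbb E_{p_t}[\operatorname{FG}_t]\ge-1/T.\tag{8}$$

Next, $p_t^0(f)\le e^{-\ell_t(f)}$, so
$$\mathbb E_{p_t}[\ell_t]\le\mathbb E_{p_t}\big[\log(1/p_t^0)\big]\le\operatorname{KL}(p_t\|p_t^0)+\log|\mathcal F|\le3L.$$
On $\mathcal E_t$, this implies
$$\mathbb E_{p_t}[E_t]\le8L.\tag{9}$$

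Apply (1) to the sequence that equals $f_t$ on $\mathcal E_t$ and $f_*$ otherwise. The environment fixes $\sigma_t$ before $f_t$ is drawn, so (9) gives
$$\mathbb E\sum_t\mathbf 1_{\mathcal E_t}b_t\le9\gamma L(\Lambda+1)+\Big(1+\frac1{4\gamma}\Big)\mathrm{dc}.$$
The infimum over $\gamma>0$ is $3\sqrt{(1+\Lambda)\,\mathrm{dc}\cdot L}+\mathrm{dc}$. By (8), the feel-good terms add at most $1$ to the expected regret. By Lemma B.1, the steps on which $\mathcal E_t$ fails add at most $1$ more. ∎
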